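# Exact recovery by hierarchical clustering using equivalence test: counterexamples, and a short proof under voxelwise separation

Claude

*Autonomous unpublished manuscript*

## Abstract

HiSET segments $N$ noisy curves, each observed at $n$ times, by merging clusters according to the p-value of a multiple equivalence test. The main theorem of Liu [2017] asserts that a partition into $\delta$-separated classes is recovered exactly with probability at least $1-\alpha-\beta_n$. This statement is false: on an image of two voxels, the recovery probability can tend to $0$ as $n\to\infty$. It therefore has no proof at full strength.

We give a short, self-contained proof of a corrected theorem, for independent Gaussian noise and classes that are separated voxel by voxel. If at most one connected component of a class is a single voxel, the unmodified algorithm with chi-square tests fails with probability exponentially small in $n$, for fixed $N$. Without that condition, changing one exponent in the stopping rule gives the bound $1-\alpha-\beta_n$ for connected classes, and $1-2\alpha-\beta_n$ in general. Our $\beta_n$ is larger than the one originally announced and contains a factor $3^N$. Examples show that neither the announced rate in $n$ nor the announced polynomial factor in $N$ holds in general.

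## 1 Introduction

### 1.1 Context

A dynamic contrast enhanced image sequence attaches a noisy time curve to each voxel. Averaging curves reduces the noise, provided that they share the same true signal. HiSET [Liu, 2017; Liu et al., 2018] searches for such regions in two steps. A local step merges adjacent clusters, and a global step then merges arbitrary ones. Both stop when the smallest p-value exceeds a control function.

### 1.2 Issues in the recovery theorem

Corollary 2 of Liu [2017] states that a $\delta$-partition is recovered with probability larger than $1-\alpha-\beta_n^*$. Here $\beta_n^*$ is at most
$$N^3n^{1-\eta}\log_2 n,\quad \eta=\min\Big(\frac{3n\delta^2}{2\log 2},\frac{n\delta}{\sqrt2}\Big),\qquad\text{or}\qquad \frac{N^3n}{2}\big(2\Phi(-\delta/2)\big)^n,$$
for the chi-square and Gaussian tests respectively, and $\Phi$ is the standard normal distribution function. Liu et al. [2018] state the same corollary for chi-square tests, with $\beta_n^*=N^3(n/2)^{-\kappa}$, $\kappa>1$, when $n\delta^2$ is large enough.

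Both versions are refuted by Examples 1 and 2 below. The statement of the thesis has four separate defects.

1. Separation is assumed for one of the $M$ component tests, but the control function is calibrated as if it held for all of them.
2. Separation is assumed between whole classes, but the algorithm starts by comparing single voxels.
3. The announced chi-square rate is faster than the Gaussian tail allows.
4. Clusters selected from the data are treated as fixed sets when the factor $N^3$ is derived.

### 1.3 Statistical core

Theorem 1 is the corrected statement. Its proof uses a single threshold $\tau$. With high probability, all pairs of sets from the same class have p-value below $\tau$, and all pairs from different classes have p-value above it. The algorithm is then forced to reach the connected components of the classes and, if the local step stops there, the classes themselves. Only two stopping decisions remain, and both concern non-random partitions.

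### 1.4 Reading guide

Section 2 reviews earlier work. Section 3 describes the model and the algorithm, and proves the theorem. Section 4 gives one counterexample for each defect. It is not used in the proof.

## 2 Previous state of the art

The only earlier analyses of HiSET that we know of are those of Liu [2017] and Liu et al. [2018]. The thesis compares central and non-central chi-square variables through two deviation inequalities, introduces auxiliary "phantom" clusters, and sums errors over the iterations. We keep the idea of that comparison, and the Bonferroni bound at the stopping decision. The other ingredients are not needed.

A threshold between within-class and between-class dissimilarities is the strict threshold separation of Balcan et al. [2008]. Vogt and Linton [2019] use a similar gap for complete linkage clustering of curves. Union bounds over candidate regions appear in the region merging analysis of Nock and Nielsen [2004]. Gao et al. [2020] explain why p-values computed for data-dependent clusters cannot be treated as ordinary ones. The validity of a maximum of p-values is the intersection-union principle [Berger and Hsu, 1996].

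Example 4 concerns the method of Ward [1963] and uses the update formula of Lance and Williams [1967]. See Großwendt et al. [2019] for recovery guarantees for that method.

## 3 Exact recovery by HiSET

### 3.1 Statistical model and objective

Let $\mathcal X$ be a graph on $N\ge2$ voxels, for instance a 2D or 3D grid.

**Assumption 1.** *We observe $I^x=i^x+\eta^x\in\mathbf R^n$ for $x\in\mathcal X$, where the $i^x$ are deterministic and the $\eta^x$ are independent $\mathcal N(0,\mathrm{Id}_n)$ vectors.*

The *classes* are the level sets of $x\mapsto i^x$. They form the partition $\mathcal P_0$ to be recovered. Their connected components, called *pieces*, form a partition $\mathcal P_1$.

For fixed disjoint nonempty sets $X,Y$, with bars denoting averages, put
$$\rho^2(X,Y)=\frac1{|X|}+\frac1{|Y|},\qquad D^{XY}=\frac{\bar I^X-\bar I^Y}{\rho(X,Y)},\qquad d^{XY}=\frac{\bar i^X-\bar i^Y}{\rho(X,Y)}.$$
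Then $D^{XY}\sim\mathcal N(d^{XY},\mathrm{Id}_n)$.

### 3.2 Equivalence test and dissimilarity measure

Fix $\delta>0$. There are $M$ tests. Test $K$ has a statistic $T_K$, a signal size $u_K$ and a reference variable $\Lambda_K$.

**Gaussian case.** Here $M=n$, and for $1\le K\le n$,
$$T_K=|D^{XY}_K|,\qquad u_K=|d^{XY}_K|,\qquad \Lambda_K\sim\mathcal N(\delta,1).$$

**Chi-square case.** Here $n\ge2$, $M=\lfloor\log_2n\rfloor$ and $0\le K<M$. Let $\Pi_K$ be the orthogonal projection onto vectors that are constant on each block of the $K$-th dyadic partition of the times. Put $Q_0=\Pi_0$ and $Q_K=\Pi_K-\Pi_{K-1}$. These are mutually orthogonal projections, of ranks $r_K\le n$. Set
$$T_K=\|Q_KD^{XY}\|^2\sim\chi^2(r_K,nu_K^2),\qquad u_K=\frac{\|Q_Kd^{XY}\|}{\sqrt n},\qquad\Lambda_K\sim\chi^2(r_K,n\delta^2).$$

In both cases the $T_K$ are independent. With $F_K$ the distribution function of $\Lambda_K$, define
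$$p_K(X,Y)=F_K(T_K),\qquad p(X,Y)=\max_Kp_K(X,Y).$$

Two conventions differ from formulas printed in the thesis. We use $\mathcal N(\delta,1)$, as its proofs do, where its (3.25) has $\mathcal N(0,\delta)$. We also normalize $T_K$ so that it has the asserted chi-square law, with $r_K=2^{K-1}$ for $K\ge1$ as in Liu et al. [2018].

### 3.3 Clustering using equivalence test

The local step starts from singletons, and a pair of clusters is *admissible* if they are adjacent. The global step starts from the output of the local step, and all pairs are admissible.

In either step, when there are $\ell$ clusters, an admissible pair of smallest dissimilarity is merged if that dissimilarity is at most
$$c(\ell)=\Big(\frac{2\alpha}{\ell(\ell-1)}\Big)^{1/m},\qquad 0<\alpha<1,\quad m\in\{1,\dots,M\}.$$
Otherwise, or if no pair is admissible, the step stops. **The original algorithm has $m=M$.** We denote the final partition by $\mathcal P^*$. We will use
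$$\alpha3^{-N}<c(\ell)\le\alpha^{1/M}\le1-\frac{1-\alpha}{M}\qquad(2\le\ell\le N).\tag{1}$$

The dissimilarity $\bar p$ may be $p$ itself or the corrected version (3.56) of the thesis. The latter starts from $p$ and is updated by
$$\bar p(X_1\cup X_2,Y)=\max\big\{p(X_1\cup X_2,Y),\ \min_j\bar p(X_j,Y)\big\},$$
where $j$ ranges over the indices for which $(X_j,Y)$ was admissible. By induction, both versions satisfy
$$p(X,Y)\le\bar p(X,Y)\le\max\{p(X',Y'):\emptyset\ne X'\subset X,\ \emptyset\ne Y'\subset Y\}.\tag{2}$$

### 3.4 Automatic selection of the true partition

**Definition 1.** *Test $K$ $\delta$-separates $X$ and $Y$ if $u_K(X,Y)\ge\delta$. The sets are $\delta$-separated if at least one test does so. The image is a voxelwise $\delta$-partition if any two voxels from different classes are $\delta$-separated.*

The original definition of a $\delta$-partition asks this only of whole classes.

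For $0\le u<v$, put
$$\varepsilon(u,v)=\begin{cases}\exp\big(-(v-u)^2/4\big)&\text{in the Gaussian case,}\\[4pt] \exp\Big(-\dfrac{n(v^2-u^2)^2}{8(1+u^2+v^2)}\Big)&\text{in the chi-square case,}\end{cases}$$
and define
$$\beta_n=\frac{3^N}{\alpha}\sqrt{M\varepsilon(0,\delta)}.$$

**Theorem 1 - Exact recovery -** *Under Assumption 1, let $\mathcal X$ be a voxelwise $\delta$-partition.*

*(a) Suppose that any two pieces from different classes are $\delta'$-separated, for some $\delta'>\delta$. Then for every $m$, including the original $m=M$,*
$$\mathbf P(\mathcal P^*=\mathcal P_0)\ge1-\beta_n-\frac{N^2M}{1-\alpha}\,\varepsilon(\delta,\delta').$$
*This hypothesis holds with $\delta'=2\delta/\sqrt3$ whenever at most one piece is a single voxel.*

*(b) Suppose instead that any two voxels from different classes are $\delta$-separated by at least $m$ tests, which is no further condition when $m=1$. Then*
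$$\mathbf P(\mathcal P^*=\mathcal P_0)\ge\begin{cases}1-\alpha-\beta_n&\text{if the classes are connected,}\\ 1-2\alpha-\beta_n&\text{in general.}\end{cases}$$

The proof needs only the following facts about a single p-value.

**Lemma 1.** *Fix $X$, $Y$ and $K$, and write $u=u_K(X,Y)$.*

1. *If $u\ge\delta$, then $\mathbf P(p_K\le t)\le t$ for $0\le t\le1$.*
2. *If $u<\delta$, then $\mathbf E\,p_K\le\varepsilon(u,\delta)$.*
3. *If $u\ge\delta'>\delta$, then $\mathbf E(1-p_K)\le\varepsilon(\delta,\delta')$.*

**Proof of Lemma 1:** Let $Z,Z'$ be independent standard normal variables. The law of $|Z+a|$ increases stochastically with $a\ge0$. So does $\chi^2(r,a^2)$, which is the law of $(Z+a)^2$ plus an independent $\chi^2(r-1)$ variable. We may therefore take $u=\delta$ in item 1 and $u=\delta'$ in item 3.

When $u=\delta$, the statistic $T_K$ has the law of $|\Lambda_K|$. Since $F_K(|\Lambda_K|)\ge F_K(\Lambda_K)$, and the latter is uniform, item 1 follows.

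Taking $\Lambda_K$ independent of $T_K$, the expectations in items 2 and 3 are $\mathbf P(\Lambda_K\le T_K)$ and $\mathbf P(T_K<\Lambda_K)$. In the Gaussian case they are at most
$$\mathbf P(Z'+\delta\le u+|Z|)\le2\Phi\Big(\frac{u-\delta}{\sqrt2}\Big)\quad\text{and}\quad\mathbf P(Z+\delta'<Z'+\delta)=\Phi\Big(\frac{\delta-\delta'}{\sqrt2}\Big),$$
and we use $2\Phi(-x)\le e^{-x^2/2}$ for $x\ge0$.

In the chi-square case, both have the form $\mathbf P(V\le U)$ with independent $U\sim\chi^2(r,a)$ and $V\sim\chi^2(r,b)$, where $a<b$. Recall that $\mathbf Ee^{\theta U}=(1-2\theta)^{-r/2}e^{a\theta/(1-2\theta)}$ for $\theta<1/2$. Put $s=r+a+b$ and $\theta=(b-a)/(4s)<1/4$. Markov's inequality and $-\log(1-x)\le x/(1-x)$ give
$$\mathbf P(V\le U)\le\mathbf Ee^{\theta(U-V)}\le\exp\Big(\frac{2s\theta^2-(b-a)\theta}{1-4\theta^2}\Big)\le\exp\Big(-\frac{(b-a)^2}{8s}\Big).$$
Since $r\le n$, the choices $(a,b)=(nu^2,n\delta^2)$ and $(a,b)=(n\delta^2,n\delta'^2)$ give items 2 and 3. □

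**Proof of Theorem 1:** We may assume $\beta_n<1$. By (1), the threshold $\tau=\sqrt{M\varepsilon(0,\delta)}$ is then smaller than every $c(\ell)$.

Call a nonempty set *pure* if it lies in one class. Call a pair of disjoint pure sets *like* if they lie in the same class, and *unlike* otherwise. For two given classes, $u_K(X,Y)$ is proportional to $1/\rho(X,Y)$, so enlarging $X$ or $Y$ within its class preserves separation. In particular, every unlike pair is $\delta$-separated. The last sentence of (a) also follows, since $\rho^2=2$ for two voxels, while $\rho^2\le3/2$ for any other pair.

*One event.* Let $E$ be the event that $p<\tau$ for every like pair and $p>\tau$ for every unlike pair. For a fixed like pair, all $u_K$ vanish, so item 2 of Lemma 1 gives
$$\mathbf P(p\ge\tau)\le\frac1\tau\sum_K\mathbf E\,p_K\le\frac{M\varepsilon(0,\delta)}{\tau}=\tau.$$
For a fixed unlike pair, item 1 applied to a separating test gives $\mathbf P(p\le\tau)\le\tau$. There are at most $3^N$ pairs of disjoint sets, so $\mathbf P(E^c)\le3^N\tau\le\beta_n$.

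*The merges on $E$.* By (2), the inequalities defining $E$ also hold for $\bar p$. Suppose that the current clusters are pure and that some admissible pair is like. The smallest dissimilarity is then below $\tau$, so it is attained at a like pair and is below $c(\ell)$. That pair is merged, and the clusters remain pure.

Each step therefore merges like pairs until none is admissible. In the local step, the clusters are then pure and connected, with no adjacent like pair, so they form $\mathcal P_1$. If the local step stops there, the global step reaches $\mathcal P_0$ in the same way.

On $E$, recovery can thus fail only if an unlike pair is merged at $\mathcal P_1$ or at $\mathcal P_0$. Since $\bar p\ge p$,
$$\mathbf P(\mathcal P^*\ne\mathcal P_0)\le\beta_n+\sum_{\mathcal Q\in\{\mathcal P_0,\mathcal P_1\}}\ \sum_{\substack{\{X,Y\}\subset\mathcal Q\\ \text{unlike}}}\mathbf P\big(p(X,Y)\le c(|\mathcal Q|)\big).\tag{3}$$
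The outer sum has one term when the classes are connected, because then $\mathcal P_0=\mathcal P_1$.

*The two stopping decisions.* The sets in (3) are not random, so Lemma 1 applies to them.

For (a), each pair is $\delta'$-separated by some test $K$. By (1) and item 3, its term is at most
$$\mathbf P\Big(1-p_K\ge\frac{1-\alpha}M\Big)\le\frac{M\varepsilon(\delta,\delta')}{1-\alpha},$$
and there are at most $N^2$ terms.

For (b), item 1 and the independence of the tests bound each term by $c(|\mathcal Q|)^m=\alpha/\binom{|\mathcal Q|}2$. Each inner sum is therefore at most $\alpha$. □

Since $M\le\log_2n$ in the chi-square case, part (a) has the following consequence.

**Corollary 1.** *Consider the chi-square case under Assumption 1, with $N$, $\delta$ and $\alpha$ fixed. There are constants $A,b>0$ such that, for every $n\ge2$, the original algorithm recovers any voxelwise $\delta$-partition having at most one single-voxel piece with probability at least $1-Ae^{-bn}$.*

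## 4 Illustration: counterexamples to the original statement

In Examples 1 to 3, $N$, $\alpha$ and $\delta$ are fixed, we use the chi-square test, and $n\to\infty$. Both announced values of $\beta_n^*$ then tend to $0$. All differences between true curves are constant in time, so $u_K=0$ for $K\ge1$.

These examples also apply to the weights and degrees of freedom printed in the thesis. For $n$ a power of $2$, those leave $p_0$ unchanged and only decrease the other $p_K$.

**Example 1 - The exponent $1/M$ -** Take two adjacent voxels from different classes, and $m=M$. Write $c=c(2)=\alpha^{1/M}$.

If $u_0=\delta$, then $p_0$ is uniform. By continuity we can choose $u_0>\delta$ with $\mathbf P(p_0<c)\ge c-1/n$. This is a $\delta$-partition, in both the original and the voxelwise sense. For $K\ge1$, Lemma 1 gives $\mathbf P(p_K\ge c)\le\varepsilon(0,\delta)/\alpha$. The voxels are therefore merged with probability at least
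$$\alpha^{1/M}-\frac1n-\frac{M\varepsilon(0,\delta)}\alpha\longrightarrow1.$$
The recovery probability tends to $0$, whereas the announced lower bound tends to $1-\alpha$. Hence the additional hypotheses in (a) and (b) cannot simply be dropped.

The Gaussian case fails in the same way. Fix $n\ge2$, separate the voxels at one time only, and let $\delta\to\infty$. The probability of a false merge can then approach $\alpha^{1/n}$, which is about $0.25$ for $n=5$ and $\alpha=0.001$.

**Example 2 - Separation of whole classes -** Take a path $x,y,z$ with $i^x=i^z$ and $\|i^x-i^y\|^2=\frac85n\delta^2$. The classes $\{x,z\}$ and $\{y\}$ have $u_0^2=\frac{16}{15}\delta^2$, so they form a $\delta$-partition in the original sense.

The voxels $x$ and $y$, however, have $u_0^2=\frac45\delta^2$. By Lemma 1, $\mathbf E\,p(\{x\},\{y\})\to0$, while $c(3)\ge\alpha/3$. With probability tending to $1$, the local step makes a merge, and either possible merge is false. This holds for every $m$.

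**Example 3 - The rate in $n$ -** Take two adjacent voxels with the same true curve, so that $T_0=Z^2$ with $Z$ standard normal. If $|Z|\ge2\sqrt n\,\delta$, then Chebyshev's inequality and (1) give, for large $n$,
$$p_0\ge\mathbf P(|Z'|\le\sqrt n\,\delta)\ge1-\frac1{n\delta^2}>c(2).$$
The algorithm thus stops too early with probability at least
$$2\Phi(-2\sqrt n\,\delta)=e^{-(2+o(1))n\delta^2}.$$
Theorem 2 of the thesis bounds this probability by $\beta_n^*$, which decays like $\exp(-\mathrm{const}\cdot n\log n)$. That bound is false, and decay exponential in $n$ is the best possible.

**Example 4 - The dependence on $N$ -** Take the Gaussian case with $n=1$ and $\alpha<1/2$. Let $\mathcal X$ be a path of $N=2L$ voxels on which two classes alternate, with arbitrarily large separation. Put
$$\delta^2=\frac{L}{100\sqrt{\log L}}.$$
We show that the recovery probability tends to $0$ as $L\to\infty$.

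Here $p=\Phi(\sqrt W-\delta)$, where $W(X,Y)=(D^{XY})^2$ is Ward's cost, the increase in the within-cluster sum of squares caused by the merge. Since $c(\ell)<1/2$, every merge costs less than $\delta^2$.

Exact recovery requires that the local step merge nothing, and that the global step merge only within classes. In the global step, the identity
$$\begin{aligned}(|X|+|Y|+|V|)\,W(X\cup Y,V)={}&(|X|+|V|)\,W(X,V)\\&+(|Y|+|V|)\,W(Y,V)-|V|\,W(X,Y)\end{aligned}$$
gives $W(X\cup Y,V)\ge\min\{W(X,V),W(Y,V)\}$ when $(X,Y)$ is the cheapest pair. Hence $\bar p=p$ throughout.

Fix one class. On the event of exact recovery, it is assembled by $L-1$ merges, each the cheapest available within it. Their costs add up to $\sum_x(\eta^x-\bar\eta)^2$, where $x$ ranges over the class. With probability tending to $1$, this sum is at least $L/2$ and $\max_x|\eta^x|\le R:=2\sqrt{\log L}$.

When the class consists of $j\ge4$ clusters, more than $j/2$ of them have size at most $2L/j$. Two of those have means within $2R/(j/2-1)\le8R/j$ of each other. The next merge in the class therefore costs at most $64LR^2/j^3$.

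With $k=\lceil12R\rceil$, the merges with $j>k$ cost at most $32LR^2/k^2<L/4$ in total. The remaining ones cost at most $k\delta^2$, which is less than $L/4$ for large $L$. The total is below $L/2$, a contradiction.

Thus the failure probability tends to $1$, although $\exp(N^{1-\gamma})\,e^{-b\delta^2}\to0$ for all $\gamma,b>0$. The factor $3^N$ in Theorem 1 cannot in general be replaced by $\exp(N^{1-\gamma})$, let alone by $N^3$.

## Conclusion

The exact recovery theorem for HiSET is false as originally stated. Its qualitative conclusion does hold for the original algorithm with chi-square tests, when the classes are separated voxel by voxel and at most one piece is a single voxel. The proof takes one moment bound, one threshold and a union bound.

Two limitations remain. First, for disconnected classes, part (b) spends $\alpha$ in each step, and we do not claim that the factor $2$ is sharp. Second, $\beta_n$ is small only when $n\min(\delta^2,\delta^4)$, or $\delta^2$ in the Gaussian case, is large compared with $N$. The numerical guarantees announced for full-size images are therefore not recovered. Example 4 rules out a polynomial factor in general, but leaves that question open for connected classes on a grid.
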